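\documentclass[11pt,onecolumn]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gp}{\bar{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\gap}{gap}

\title{Polynomial-Time Subgradient-Push on Random Directed Graphs\\ by Gating the Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a sum of convex functions by $n$ anonymous nodes that communicate over random directed graphs. Rezaeinia and Gharesifard obtained a convergence rate for a subgradient-push algorithm in which nodes of small weight do not transmit. Their constant is doubly exponential in $n$. We prove that every rule which only controls how much the nodes transmit needs exponential time on some fixed graph. We then show that the time becomes polynomial if nodes may also stop listening, in which case they are not counted in out-degrees. In our algorithm, each node compares its push-sum weight with a common threshold that moves periodically. On any i.i.d.\ sequence of directed graphs in which each directed cut is crossed with probability at least $p$, the algorithm averages to accuracy $\delta$ in $\tilde O(n^5p^{-2}\log(1/\delta))$ rounds, and its optimization error after $T$ rounds is $\tilde O(n^{5/2}/(p\sqrt T))$. Polynomial bounds also hold for dependent and for deterministic sequences of graphs, and when the nodes know neither $n$ nor $p$.
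\end{abstract}

\section{Introduction}

Suppose that each node $i$ of a network with $n\ge 2$ nodes holds a convex function $f_i:\real^d\to\real$, and that the nodes wish to solve
\begin{equation}\label{eq:problem}
\text{minimize } F(\z)\triangleq\sum_{i=1}^n f_i(\z),\qquad \z\in\real^d,
\end{equation}
by exchanging estimates over links that are directed and appear at random. Averaging is the basic special case. On undirected time-varying graphs, simple linear iterations solve both problems in time polynomial in $n$~\cite{NOOT,NOR}. On directed graphs the standard method is subgradient-push~\cite{NO}, whose worst-case guarantee is exponential in $n$. On random directed graphs there is the further difficulty that the weights by which this method divides can become arbitrarily small.

Rezaeinia and Gharesifard~\cite{RG} deal with small weights by a gate: a node whose weight is below $n^{-2n}$ stays silent. The nodes thereby use their weights to control the graph on which the algorithm runs. This paper asks how much such control can achieve. We show that no gate on the transmitters avoids exponential time, and that a suitable gate on the \emph{receivers} gives polynomial time on every network in the model of~\cite{RG}. The algorithm is deterministic and anonymous, and has the same state variables and messages as subgradient-push. To our knowledge, it is the first push-sum algorithm with a polynomial worst-case guarantee on general random or time-varying directed graphs. It needs one capability that is not used in~\cite{RG}, which we describe in Section~\ref{sec:problem}.

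\subsection{Mathematical Preliminaries}

We identify the nodes with $[n]=\{1,\dots,n\}$. A set $S\subseteq[n]$ is nontrivial if neither $S$ nor its complement $S^c$ is empty. For $y\in\real^n$ we put $y_S=\sum_{i\in S}y_i$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\one$, and a prime denotes transposition. For $\xi=(\xi_1,\dots,\xi_n)$ with entries in $\real$ or $\real^d$, we write $\bar\xi=\frac1n\sum_i\xi_i$, and an $n\times n$ matrix $W$ acts by $(W\xi)_i=\sum_jW_{ij}\xi_j$. The notation $\tilde O$ hides powers of $\log n$.

\subsubsection{Graph theory}

An edge $(j,i)$ of a directed graph allows $j$ to transmit to $i$, and makes $i$ an out-neighbor of $j$. Self-loops are omitted, since a node keeps whatever it does not send. The edge $(j,i)$ \emph{enters} $S$ if $j\notin S$ and $i\in S$. A directed graph is strongly connected exactly when every nontrivial set is entered by an edge.

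\subsubsection{Sequences of random column-stochastic matrices}

The graph of links available in round $t\ge0$ is $\Gp(t)$, and $\Fc_t$ is the finite $\sigma$-algebra generated by $\Gp(0),\dots,\Gp(t-1)$. A nonnegative matrix $W$ is column-stochastic if $\one'W=\one'$. We consider sequences $\{W(t)\}$ of such matrices, with $W(t)$ measurable with respect to $\Fc_{t+1}$, and write
\[
\Phi(t,s)=W(t-1)\cdots W(s),\qquad \Phi(s,s)=I .
\]

\subsection{Push-sum Algorithm}

Push-sum~\cite{KDG} applies the same column-stochastic matrices to the data $\x(0)$ and to the weights $y(0)=\one$. Node $i$ estimates $\bar\x(0)$ by the ratio of its two variables. Nedi\'c and Olshevsky~\cite{NO} combined this with subgradient steps. When the union of the graphs over each block of $B$ rounds is strongly connected, their worst-case constant is $n^{O(nB)}$. Lin and Liu~\cite{LL} removed a logarithmic factor in time from this rate. For random graphs, rates for push-sum appear in~\cite{RGLT,GK}, and optimization with matrices that are balanced in expectation is treated in~\cite{AT}. The rate in~\cite{RG} needs no balance condition. Its constant exceeds $n^{8n(n-1)/p_{\min}^{2n-2}}$, where $p_{\min}$ is the least positive probability of a graph.

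Polynomial time is known to be achievable with other resources, such as identifiers, private random bits~\cite{MS}, or messages that encode the history of the network~\cite{V}. Closer to our work, Gharesifard and Cort\'es~\cite{GC} balance the edge weights of a \emph{fixed} directed graph in polynomial time, using per-edge weights and messages in both directions along each edge. In our setting every single graph may be acyclic, so that balance can only be achieved over time.

Several ingredients below have precedents. Moving load from high to low nodes is the principle of back-pressure routing~\cite{TE}. An invariant that bounds the load of every set in terms of its size was used for adversarial load balancing in~\cite{AKK}. In those works a sender sees the load of each neighbor, whereas our senders see only an out-degree. The weighted variance in Section~\ref{sec:mix} is the comparison function of~\cite{TN}. We combine it with the sorting argument of~\cite{NOOT} and the standard bound on degrees along a shortest path, as in~\cite{NOSY}.

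\section{Statement of the Problem}\label{sec:problem}

We assume that each $f_i$ is $L$-Lipschitz and that $F$ attains its minimum $F^*$. The initial states are deterministic, and subgradients are selected by a fixed rule. The nodes share the round number, but have no identifiers and no random bits.

In each round, a node first decides whether to \emph{listen}. Node $j$ then learns its out-degree
\[
d_j(t)=\bigl|\{i:\ (j,i)\text{ is an edge of }\Gp(t)\text{ and $i$ listens in round }t\}\bigr|,
\]
and may broadcast one message, which reaches these $d_j(t)$ nodes.

Knowledge of the out-degree is standard~\cite{NO,RG}, and anonymous deterministic nodes cannot in general average without it~\cite{HT}. Our additional assumption is that \emph{a node may switch off its receiver, and is then not counted}. This is a real assumption, since the count now depends on decisions of the receivers. It needs no new mechanism when out-degrees are found by counting acknowledgements, as in~\cite{MHC}, because a node that is not listening does not acknowledge. In our algorithm these decisions are independent of the functions and the estimates, so no information about either travels against the direction of an edge.

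Our objective is to solve~\eqref{eq:problem} in this model in time polynomial in $n$.

\section{Gated Subgradient-Push Algorithm}

We first describe a family of algorithms. In round $t$, node $j$ makes an \emph{offer} $q_j(t)\in[0,y_j(t))$. This amount of weight is divided equally among its listening out-neighbors, if there are any. For $i\ne j$, the weight moved from $j$ to $i$ is thus
\[
u_{ij}(t)=\begin{cases}q_j(t)/d_j(t)&\text{if $(j,i)$ is an edge of $\Gp(t)$ and $i$ listens},\\ 0&\text{otherwise,}\end{cases}
\]
and $j$ retains $u_{jj}(t)=y_j(t)-\sum_{i\ne j}u_{ij}(t)$. The matrix with entries $W_{ij}(t)=u_{ij}(t)/y_j(t)$ is column-stochastic. Starting from $\x_i(0)\in\real^d$ and $y(0)=\one$, the nodes compute
\begin{equation}\label{eq:alg}
\begin{aligned}
\w(t+1)&=W(t)\x(t), &\qquad y(t+1)&=W(t)y(t),\\
\z_i(t+1)&=\frac{\w_i(t+1)}{y_i(t+1)}, & \x_i(t+1)&=\w_i(t+1)-\alpha(t+1)\g_i(t+1),
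\end{aligned}
\end{equation}
where $\g_i(t)$ is a subgradient of $f_i$ at $\z_i(t)$ and $\alpha(t)\ge0$. Note that $\sum_iy_i(t)=n$ for all $t$.

Subgradient-push is the case in which all nodes listen and $q_j=y_jd_j/(d_j+1)$. The modified algorithm of~\cite{RG} replaces this offer by zero when $y_j<n^{-2n}$.

\subsection{The Sweeping Rule}

Fix integers $N\ge2$ and $M\ge1$, and put
\begin{equation}\label{eq:params}
\theta_k=\frac12+\frac kN,\qquad \eta=\frac1{4N},\qquad \eps=\frac1{8N^2M},\qquad \tau(N,M)=300N^5M^2 .
\end{equation}
Time is divided into \emph{periods}. Each period consists of $N$ \emph{slots} of $M$ rounds, numbered $0,\dots,N-1$. In every round, node $i$ acts according to its current weight.
\begin{itemize}
\item \emph{Slot $0$ (the open slot).} The node listens. It offers $\eps$ if $y_i(t)\ge1/3$, and nothing otherwise.
\item \emph{Slot $k\ge1$.} If $y_i(t)\le\theta_k$, the node listens and offers nothing. If $y_i(t)>\theta_k$, it offers $\eta$ and does not listen.
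\end{itemize}
We call slots $1,\dots,N-1$ the \emph{sweep}. The open slot is the transmitter gate of~\cite{RG}, with a constant threshold and small offers. It mixes the estimates, but can drain the weight from part of the network. During the sweep, weight moves only from heavier to lighter nodes, which repairs this loss.

\subsection{The Untuned Sweeping Rule}

The parameters $N$ and $M$ will be upper bounds on the size of the network and on the waiting time for a link. They can be eliminated by sharing time among all guesses, in the spirit of~\cite{LSZ}.

In iteration $t$ of~\eqref{eq:alg}, the nodes go through the pairs $(a,b)$ of positive integers for which
\[
\tau_{ab}\triangleq a^2b^2\,\tau(2^a,2^b)\quad\text{divides}\quad t+1,
\]
in lexicographic order. For each such pair they run the sweeping rule with parameters $(2^a,2^b)$ for $\tau(2^a,2^b)$ rounds, without subgradient steps. The matrix $W(t)$ is the product of the matrices of these rounds, and is $I$ if there are none. One further round, without communication, is spent on the subgradient step.

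\section{Random Setting and Main Results}

\begin{assumption}\label{ass}
For every $t\ge0$ and every nontrivial $S\subseteq[n]$,
\[
\Pr\bigl(\text{no edge of }\Gp(t),\dots,\Gp(t+M-1)\text{ enters }S\ \big|\ \Fc_t\bigr)\le\frac1{4n}.
\]
\end{assumption}

The assumption remains true when $M$ is increased, and it extends to $\Fc_t$-measurable sets $S$. It allows dependence between links and between rounds. Two cases are of particular interest.
\begin{enumerate}[(a)]
\item In the model of~\cite{RG}, the graphs are i.i.d.\ and the union of those of positive probability is strongly connected. Let $p\ge p_{\min}$ be the minimum, over nontrivial $S$, of the probability that an edge of $\Gp(0)$ enters $S$. Then one can take $M=\lceil p^{-1}\ln(4n)\rceil$.
\item For the deterministic $B$-strongly connected sequences of~\cite{NO}, one can take $M=2B$.
\end{enumerate}
We measure the initial disagreement and the optimization error by
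\[
e_0=\max_i\|\x_i(0)-\bar\x(0)\|,\qquad \gap(t)=\frac1n\max_i\bigl(F(\z_i(t))-F^*\bigr).
\]

\begin{theorem}\label{thm:avg}
Suppose that Assumption~\ref{ass} holds, let $N\ge n$, and put $\tau=\tau(N,M)$. Algorithm~\eqref{eq:alg} with the sweeping rule and $\alpha\equiv0$ satisfies
\[
\Ex\Bigl[\max_i\|\z_i(t)-\bar\x(0)\|^2\Bigr]\le4n\,4^{-\lfloor t/\tau\rfloor}e_0^2,\qquad t\ge1 .
\]
\end{theorem}

\begin{theorem}\label{thm:opt}
In the setting of Theorem~\ref{thm:avg}, let the stepsizes instead be positive and nonincreasing. Put $K=\tau(4+\log_2n)$, and let $R>0$ bound the distance from $\bar\x(0)$ to some minimizer of $F$.
\begin{enumerate}[(i)]
\item For all $T\ge1$,
\[
\sum_{t=1}^T\alpha(t)\,\Ex[\gap(t)]\le\frac{R^2}2+3KLe_0\,\alpha(1)+16KL^2\sum_{t=1}^T\alpha(t)^2 .
\]
\item If $e_0=0$ and $\alpha\equiv R/(6L\sqrt{KT})$, then
\[
\frac1T\sum_{t=1}^T\Ex[\gap(t)]\le6LR\sqrt{K/T}.
\]
\item If $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$, then almost surely all the $\z_i(t)$ converge to a common minimizer of $F$.
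\end{enumerate}
\end{theorem}

By convexity, the bound in (i) divided by $\sum_{t\le T}\alpha(t)$ also bounds $\frac1n\Ex[F(\tilde\z_i(T))-F^*]$, where $\tilde\z_i(T)$ is the $\alpha$-weighted average of $\z_i(1),\dots,\z_i(T)$. For $\alpha(t)=t^{-\gamma}$ with $1/2<\gamma<1$, this is the rate $O(T^{\gamma-1})$ of~\cite[Theorem~2]{RG}, with $K$ in place of the doubly exponential constant. When $N=O(n)$, we have $K=\tilde O(n^5/p^2)$ in case (a) and $K=\tilde O(n^5B^2)$ in case (b).

\begin{theorem}\label{thm:untuned}
Suppose that Assumption~\ref{ass} holds. With the untuned sweeping rule, the first $T$ iterations take at most $4T$ rounds. The conclusions of Theorems~\ref{thm:avg} and~\ref{thm:opt} hold, with $t$ counting iterations, for some
\[
\tau=O\bigl(n^5M^2\log^2n\,\log^2(2M)\bigr).
\]
\end{theorem}

In particular, nodes that know neither $n$ nor $M$ can take $\alpha\equiv1/\sqrt T$ and obtain error $O(1/\sqrt T)$ with a polynomial constant.

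The last result shows that the receiver gate cannot be dispensed with. It is not even enough to close the receivers of nodes whose weight exceeds a fixed cap above the average.

\begin{theorem}\label{thm:lower}
Let $0<c\le1$ and let $n\ge60/c$ be even. There are a strongly connected directed graph $G$ on $[n]$ and a vector $\sigma\in\{-1,1\}^n$ with $\bar\sigma=0$ that have the following property. Let $\Gp(t)=G$ for all $t$, and let the offers and the listeners be chosen in any way such that every node with $y_i(t)\le1+c$ listens. Then, for $d=1$ and all $1\le t\le2^{cn/4}/(8n)$:
\begin{enumerate}[(i)]
\item if $\x(0)=\sigma$ and $\alpha\equiv0$, then $\max_i|\z_i(t)|\ge1/2$;
\item if $f_i(z)=\frac12|z|-\sigma_iz$ and $\x(0)=\one$, then $\gap(t)\ge1/8$ for every choice of stepsizes.
\end{enumerate}
\end{theorem}

With $c=1$, this covers subgradient-push, the algorithm of~\cite{RG} with any threshold, and every other rule in which all nodes listen, even if the offers are computed centrally with knowledge of $G$.

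\section{Convergence Rate Analysis}

We first control the weights, then the variance of the ratios, and finally the effect of the subgradients. The lower bound is proved last.

\subsection{Evolution of the Weights}

\begin{lemma}\label{lem:floor}
Apply one round of the sweeping rule, with any parameters, to weights that are all at least $1/4$. Then $y_i(t+1)\ge u_{ii}(t)\ge1/4$ for every $i$.
\end{lemma}

\begin{proof}
Since $N\ge2$, we have $\eps\le1/32$ and $\eta\le1/8$. A node that sends in the open slot retains at least $1/3-1/32$. A node that sends in the sweep retains at least $1/2-1/8$. Every other node retains all its weight.
\end{proof}

Thus the weights never fall below $1/4$. We need more than this, since a node whose weight is below $1/3$ is silent. In the rest of this subsection and in the next, Assumption~\ref{ass} holds, $N\ge n$, and the sweeping rule is started from arbitrary weights that are at least $1/4$ and sum to $n$.

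A listener can receive from many nodes at once and overtake all of them, so $\sum_iy_i^2$ may increase during the sweep. The following quantity does not.

\begin{definition}
Let $\phi(k)=k/2+k^2/(2N)$. The \emph{deficit} of $S\subseteq[n]$ is $D_S=\phi(|S|)-y_S$, and the deficit of the network is $D=\max_{S\subseteq[n]}D_S$.
\end{definition}

We have $D_\emptyset=0$ and $D_{[n]}\le0$. Since $\phi(n)\le n$ and $\phi(1)>1/2$,
\begin{equation}\label{eq:Dbasic}
0\le D\le n,\qquad y_i>\tfrac12-D\quad\text{for all }i .
\end{equation}
The thresholds are tied to $\phi$ by the identity
\begin{equation}\label{eq:phi}
\phi(k+r)-\phi(k)=r\theta_k+2\eta r^2,\qquad r\in\mathbb Z .
\end{equation}

\begin{lemma}\label{lem:slack}
If some weight leaves a set $S$ in a round $t$ of the sweep, then $D_S(t+1)\le D(t)-\eta$. Consequently, $D$ does not increase during the sweep.
\end{lemma}

\begin{proof}
Let $\theta$ be the current threshold and let $k=|S|$. Define
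\[
A=\{j\in S:y_j(t)>\theta\},\qquad A'=\{i\notin S:y_i(t)\le\theta\}.
\]
Weight leaves $S$ only along edges from $A$ to $A'$, so $r=|A|$ and $l=|A'|$ are both positive. By~\eqref{eq:phi}, at time $t$,
\begin{align*}
D&\ge D_{S\cup A'}\ge D_S+l(\theta_k-\theta)+2\eta l^2,\\
D&\ge D_{S\setminus A}\ge D_S-r(\theta_k-\theta)+2\eta r^2 .
\end{align*}
Multiply the first line by $r$ and the second by $l$, add, and divide by $r+l$. This gives $D_S(t)\le D(t)-2\eta rl$. Each edge carries at most $\eta$, so $S$ loses at most $\eta rl$. Hence $D_S(t+1)\le D(t)-\eta rl\le D(t)-\eta$. If no weight leaves a set, its deficit does not increase, which proves the last claim.
\end{proof}

The next lemma is the main step. A set whose deficit is nearly maximal is exactly the set of listeners in the slot indexed by its size, although no node knows this set.

\begin{lemma}\label{lem:sweep}
Let $D_0$ be the deficit at the start of a sweep. Conditionally on the history up to that time, with probability at least $3/4$ the deficit at the end of the sweep is at most $\max\{D_0-\eta,0\}$.
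\end{lemma}

\begin{proof}
Call a nontrivial set $S$ \emph{critical} at time $t$ if $D_S(t)>D_0-\eta$. By Lemma~\ref{lem:slack}, $D(t)\le D_0$ throughout the sweep. By the same lemma, no weight leaves a set in round $t$ if that set is critical at time $t+1$. Such a set was therefore critical at time $t$. Hence the family of critical sets can only shrink.

Let $S$ be critical, with $|S|=k$. For $i\in S$ and $j\notin S$, \eqref{eq:phi} gives
\begin{align*}
D_0&\ge D_{S\setminus\{i\}}=D_S-\theta_k+2\eta+y_i>D_0+\eta+y_i-\theta_k,\\
D_0&\ge D_{S\cup\{j\}}=D_S+\theta_k+2\eta-y_j>D_0+\eta+\theta_k-y_j .
\end{align*}
Thus $y_i<\theta_k<y_j$, and so $S=\{i:y_i\le\theta_k\}$. In particular, there is at most one critical set of each size.

Suppose that a set $S$ of size $k$ is critical at the start of slot $k$. For as long as it stays critical during this slot, it is the set of listeners, and every node outside it offers $\eta$. If an edge enters $S$ in such a round, then $S$ gains at least $\eta$ and loses nothing. Since $D_S\le D_0$ before the round, $S$ ceases to be critical. By Assumption~\ref{ass}, applied at the start of slot $k$, the conditional probability that a critical set of size $k$ survives this slot is at most $1/(4n)$.

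By a union bound over $k=1,\dots,n-1$, with probability at least $3/4$ no critical set remains at the end of the sweep. The two trivial sets have deficit at most $0$, and the claim follows.
\end{proof}

The total weight moved between nodes during an open slot is at most
\begin{equation}\label{eq:moved}
nM\eps\le\eta/2\le1/16 .
\end{equation}

\begin{lemma}\label{lem:drift}
Let a period start at time $t_0$, and let $D$ and $D^+$ be the deficits at its start and end. Then $D^+\le D+\eta/2$. On the event $\{D>1/8\}$, we have $\Ex[D^+\mid\Fc_{t_0}]\le D-\eta/4$.
\end{lemma}

\begin{proof}
By~\eqref{eq:moved}, the deficit after the open slot is at most $D+\eta/2$, and the sweep does not increase it. If $D>1/8\ge\eta$, Lemma~\ref{lem:sweep} gives $D^+\le D-\eta/2$ with conditional probability at least $3/4$. The conditional mean of $D^+-D$ is then at most $-\frac34\cdot\frac\eta2+\frac14\cdot\frac\eta2=-\frac\eta4$.
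\end{proof}

\subsection{Convergence of the Gated Push-sum Algorithm}\label{sec:mix}

For positive weights $y$ that sum to $n$, define
\[
V(\xi,y)=\sum_iy_i\Bigl\|\frac{\xi_i}{y_i}-\bar\xi\Bigr\|^2 .
\]
In this subsection $\xi$ has scalar entries and evolves by $\xi(t+1)=W(t)\xi(t)$, so that $\bar\xi$ is constant. Write $\zeta_i(t)=\xi_i(t)/y_i(t)$ and $V(t)=V(\xi(t),y(t))$. We have $\sum_iu_{ij}(t)=y_j(t)$, $\sum_ju_{ij}(t)=y_i(t+1)$, and
\begin{equation}\label{eq:mean}
\sum_ju_{ij}(t)\bigl(\zeta_j(t)-\zeta_i(t+1)\bigr)=0\qquad\text{for every }i .
\end{equation}
Expanding $V(t)=\sum_{i,j}u_{ij}(t)(\zeta_j(t)-\bar\xi)^2$ around $\zeta_i(t+1)$ and using~\eqref{eq:mean}, we obtain
\begin{equation}\label{eq:diss}
V(t)-V(t+1)=\sum_{i,j}u_{ij}(t)\bigl(\zeta_j(t)-\zeta_i(t+1)\bigr)^2\ge0 .
\end{equation}
This identity holds for any choice of offers and listeners.

\begin{lemma}\label{lem:open}
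Let a period start at time $t_0$, let $\xi(t_0)$ be $\Fc_{t_0}$-measurable, and put $\mu=1/(36N^4M)$. On the event $\{D(t_0)\le1/8\}$,
\[
\Ex[V(t_0+M)\mid\Fc_{t_0}]\le(1-\mu)V(t_0).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:Dbasic}, all weights exceed $3/8$ at time $t_0$. A node loses at most $M\eps\le1/32$ during the open slot, and $3/8-1/32>1/3$. Hence every node offers $\eps$ in every round of the slot. With sums over $t$ ranging over these rounds, put
\[
\Delta=V(t_0)-V(t_0+M),\qquad Q=\sum_t\sum_{i\ne j}u_{ij}(t)\bigl(\zeta_j(t_0)-\zeta_i(t_0)\bigr)^2 .
\]

We first compare $Q$ with $\Delta$. By~\eqref{eq:mean} and Lemma~\ref{lem:floor},
\[
|\zeta_i(t+1)-\zeta_i(t)|\le4\sum_{j\ne i}u_{ij}(t)\,|\zeta_j(t)-\zeta_i(t+1)| .
\]
Sum over $t$ and apply the Cauchy--Schwarz inequality, together with~\eqref{eq:moved} and~\eqref{eq:diss}. This shows that each ratio stays within $4\sqrt{\Delta/16}=\sqrt\Delta$ of its value at $t_0$ up to time $t_0+M$. Therefore
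\[
|\zeta_j(t_0)-\zeta_i(t_0)|\le|\zeta_j(t)-\zeta_i(t+1)|+2\sqrt\Delta .
\]
Minkowski's inequality, \eqref{eq:moved} and~\eqref{eq:diss} now give
\begin{equation}\label{eq:QD}
\sqrt Q\le\sqrt\Delta+2\sqrt{\Delta/16}=\tfrac32\sqrt\Delta .
\end{equation}

Next we bound $Q$ from below. Order the nodes by $\zeta_i(t_0)$, breaking ties by index, and let $S_k$ consist of the first $k$ nodes. With conditional probability at least $3/4$, each of $S_1,\dots,S_{n-1}$ is entered by an edge during the slot. Suppose that this happens.

Let $H$ be the simple undirected graph in which two nodes are adjacent if an edge between them, in either direction, is available during the slot. Let $h_i$ be the degree of $i$ in $H$. Since $d_j(t)\le h_j$, every edge $\{i,j\}$ of $H$ carries weight at least $\eps/(h_i+h_j)$ in some round. In each component of $H$, choose a shortest path from its first node to its last node in the above order. Let $P$ be the set of edges of these paths, and let $\rho=\max_i\zeta_i(t_0)-\min_i\zeta_i(t_0)$.

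For each $k$, some component meets both $S_k$ and $S_k^c$. Hence the intervals spanned by the values in the components cover the whole range, and
\[
\sum_{\{i,j\}\in P}|\zeta_i(t_0)-\zeta_j(t_0)|\ge\rho .
\]
A node is adjacent to at most three nodes of the shortest path in its own component, and to no node of the other paths. The degrees of the nodes on the paths thus sum to at most $3n$, and $\sum_{\{i,j\}\in P}(h_i+h_j)\le6n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:path}
\rho^2\le6n\sum_{\{i,j\}\in P}\frac{(\zeta_i(t_0)-\zeta_j(t_0))^2}{h_i+h_j}\le\frac{6nQ}\eps .
\end{equation}
Finally, $V(t_0)\le n\rho^2/4$, since $V(t_0)/n$ is the variance of a distribution on an interval of length $\rho$. With~\eqref{eq:QD}, this gives $\Delta\ge\frac{8\eps}{27n^2}V(t_0)$. As $\Delta\ge0$ in all cases,
\[
\Ex[\Delta\mid\Fc_{t_0}]\ge\frac{2\eps}{9n^2}V(t_0)\ge\mu V(t_0).\qedhere
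\]
\end{proof}

\begin{proposition}\label{prop:contract}
Let $\tau=\tau(N,M)$, and suppose that the sweeping rule is used in rounds $s,\dots,s+\tau-1$. For every $\Fc_s$-measurable $\xi\in\real^n$,
\begin{equation}\label{eq:contract}
\Ex\bigl[V\bigl(\Phi(s+\tau,s)\xi,\,y(s+\tau)\bigr)\ \big|\ \Fc_s\bigr]\le\tfrac14V(\xi,y(s)).
\end{equation}
\end{proposition}

\begin{proof}
Put $\beta=\mu/\eta=1/(9N^3M)$ and $\Psi=V\cdot(1+\beta D)$. By~\eqref{eq:Dbasic}, $0\le\beta D\le1/36$. Consider one period, condition on the history up to its start, and mark the values at its end by a plus sign.

If $D\le1/8$, then Lemmas~\ref{lem:drift} and~\ref{lem:open} and~\eqref{eq:diss} give
\[
\Ex[\Psi^+]\le(1-\mu)V\cdot(1+\beta D+\mu/2)\le(1-\mu)(1+\mu/2)\Psi\le(1-\mu/2)\Psi .
\]
If $D>1/8$, then $V^+\le V$ and Lemma~\ref{lem:drift} give
\[
\Ex[\Psi^+]\le V\cdot(1+\beta D-\mu/4)\le(1-\mu/5)\Psi .
\]
The $\tau$ rounds contain at least $300N^4M-1\ge8/\mu$ consecutive complete periods, and $V$ does not increase in the remaining rounds. Since $V\le\Psi\le\frac{37}{36}V$, the left side of~\eqref{eq:contract} is at most $\frac{37}{36}e^{-8/5}V(\xi,y(s))$. This factor is less than $1/4$.
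\end{proof}

\subsection{Convergence of the Gated Subgradient-Push Algorithm}\label{sec:opt}

As in~\cite{NO,RG}, we treat the subgradients as perturbations of push-sum. Apart from column-stochasticity and measurability, the next lemma and the proofs of Theorems~\ref{thm:avg} and~\ref{thm:opt} use only~\eqref{eq:contract} and the bound $y_i(t)\ge1/4$. Put
\[
e(t)=\max_i\|\z_i(t)-\bar\x(t-1)\|,\qquad \lambda_r=\min\bigl\{1,\,2\sqrt n\,2^{-\lfloor r/\tau\rfloor}\bigr\},
\]
and note that
\begin{equation}\label{eq:sumlambda}
\sum_{r\ge0}\lambda_r\le\tau\bigl(\lceil\log_2(2\sqrt n)\rceil+2\bigr)\le K .
\end{equation}

\begin{lemma}\label{lem:perturb}
For all $t\ge1$,
\[
\sqrt{\Ex[e(t)^2]}\le\lambda_te_0+5L\sum_{s=1}^{t-1}\lambda_{t-s}\,\alpha(s).
\]
\end{lemma}

\begin{proof}
For $\xi$ with entries in $\real^d$, define the seminorm $\Omega_t(\xi)=\max_i\|\xi_i/y_i(t)-\bar\xi\|$. The new ratios are convex combinations of the old ones, so $\Omega_{t+1}(W(t)\xi)\le\Omega_t(\xi)$. Moreover,
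\[
\tfrac14\Omega_t(\xi)^2\le V(\xi,y(t))\le n\,\Omega_t(\xi)^2 .
\]
Apply~\eqref{eq:contract} repeatedly to each of the $d$ coordinates. For $\Fc_s$-measurable $\xi$ and $t\ge s$, this yields
\[
\Ex\bigl[\Omega_t(\Phi(t,s)\xi)^2\mid\Fc_s\bigr]\le\lambda_{t-s}^2\,\Omega_s(\xi)^2 .
\]
By~\eqref{eq:alg},
\begin{equation}\label{eq:unroll}
\w(t)=\Phi(t,0)\x(0)-\sum_{s=1}^{t-1}\alpha(s)\Phi(t,s)\g(s).
\end{equation}
Here $\Omega_t(\w(t))=e(t)$ and $\Omega_0(\x(0))=e_0$. The vector $\g(s)$ is $\Fc_s$-measurable, and $\Omega_s(\g(s))\le4L+L$. The claim follows from Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Take $\alpha\equiv0$ in Lemma~\ref{lem:perturb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $\z^*$ be any minimizer. By convexity and Lipschitz continuity,
\[
\g_i(t)'(\bar\x(t-1)-\z^*)\ge f_i(\z_i(t))-f_i(\z^*)-Le(t)\ge f_i(\bar\x(t-1))-f_i(\z^*)-2Le(t).
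\]
Since $\bar\x(t)=\bar\x(t-1)-\alpha(t)\bar\g(t)$, it follows that
\begin{equation}\label{eq:descent}
\begin{split}
\|\bar\x(t)-\z^*\|^2\le{}&\|\bar\x(t-1)-\z^*\|^2-\frac{2\alpha(t)}n\bigl(F(\bar\x(t-1))-F^*\bigr)\\
&+4L\alpha(t)e(t)+L^2\alpha(t)^2 .
\end{split}
\end{equation}
Also $\gap(t)\le\frac1n(F(\bar\x(t-1))-F^*)+Le(t)$. Summing~\eqref{eq:descent} for a minimizer within distance $R$ of $\bar\x(0)$, we get
\[
\sum_{t=1}^T\alpha(t)\gap(t)\le\frac{R^2}2+3L\sum_{t=1}^T\alpha(t)e(t)+\frac{L^2}2\sum_{t=1}^T\alpha(t)^2 .
\]
Because the stepsizes are nonincreasing, Lemma~\ref{lem:perturb} and~\eqref{eq:sumlambda} give
\begin{equation}\label{eq:sume}
\sum_{t=1}^T\alpha(t)\Ex[e(t)]\le Ke_0\,\alpha(1)+5KL\sum_{t=1}^T\alpha(t)^2 .
\end{equation}
This proves (i). Part (ii) follows by substitution, since $3+16/6<6$.

In case (iii), \eqref{eq:sume} shows that $\sum_t\alpha(t)e(t)<\infty$ almost surely. On this event, \eqref{eq:descent} implies that $\|\bar\x(t)-\z^*\|$ converges for every minimizer $\z^*$, and that $\sum_t\alpha(t)(F(\bar\x(t-1))-F^*)<\infty$. Hence $\bar\x(t)$ is bounded and $\liminf_tF(\bar\x(t))=F^*$, so some cluster point is a minimizer. The distance to this point converges, and its limit must be zero. Finally, the bound in Lemma~\ref{lem:perturb} is square-summable by Young's convolution inequality. Thus $\sum_t\Ex[e(t)^2]<\infty$, and $e(t)\to0$ almost surely.
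\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:untuned}]
The number of rounds in the first $T$ iterations is
\[
T+\sum_{a,b\ge1}\Bigl\lfloor\frac T{\tau_{ab}}\Bigr\rfloor\tau(2^a,2^b)\le T+T\Bigl(\frac{\pi^2}6\Bigr)^2<4T .
\]
Lemma~\ref{lem:floor} and~\eqref{eq:diss} hold for all parameters. Hence the weights stay at least $1/4$, and no communication round increases $V$.

Let $a$ and $b$ be the least positive integers with $2^a\ge n$ and $2^b\ge M$. Any $\tau_{ab}$ consecutive iterations contain a complete run with parameters $(2^a,2^b)$, starting in a deterministic round. Proposition~\ref{prop:contract} applies to this run. By the tower property, \eqref{eq:contract} holds with $\tau=\tau_{ab}$, when time is counted in iterations and $\Fc_s$ is the history before iteration $s$. The proofs of Lemma~\ref{lem:perturb} and Theorems~\ref{thm:avg} and~\ref{thm:opt} now apply unchanged. The bound on $\tau_{ab}$ follows from $2^a\le2n$ and $2^b\le2M$.
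\end{proof}

\begin{remark}
When $N\ge n$ is known, it suffices to learn the out-degree \emph{after} transmitting. Let a transmitting node send weight $\eta$ to each listener in the sweep, and $\eps/N$ to each listener in the open slot, and then subtract what was acknowledged. In the sweep it retains more than $1/2-N\eta=1/4$, and in an open round it loses at most $\eps$. Thus Lemma~\ref{lem:floor} and~\eqref{eq:moved} still hold, and the proofs of Lemmas~\ref{lem:slack}--\ref{lem:drift} are unchanged. Since $|P|\le n$, inequality~\eqref{eq:path} becomes $\rho^2\le nNQ/\eps$, so Lemma~\ref{lem:open} holds with $\mu/N$. Theorems~\ref{thm:avg} and~\ref{thm:opt} follow with $\tau=300N^6M^2$.
\end{remark}

\begin{remark}
The exponent $5$ is sharp for the sweeping rule. On a fixed directed cycle with $N=n$ and $M=1$, all weights stay equal to $1$ and nothing moves during the sweep. The slowest Fourier mode decays by a factor $1-\Theta(\eps/n^2)$ per period, so halving it takes $\Theta(n^5)$ rounds. Ordinary push-sum is faster on this graph, and the gain of our rule is in the worst case. We do not know the best exponent over all gating rules.
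\end{remark}

\subsection{Necessity of the Receiver Gate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=\lfloor cn/4\rfloor-2$ and $\ell=n/2-m$. Since $(1+c)m+3\le2m+3\le cn/2$, we have
\begin{equation}\label{eq:core}
n/2+3\le(1+c)\ell .
\end{equation}
The graph $G$ has two identical halves, on which $\sigma=1$ and $\sigma=-1$, respectively. Each half consists of a \emph{core}, which is a directed cycle on $\ell$ nodes, and a chain $v_1,\dots,v_m$. One core node has an edge to $v_1$. Each $v_k$ has an edge to every node of its own core, and one \emph{forward} edge. The forward edge leads to $v_{k+1}$ if $k<m$, and to a node of the other core if $k=m$. This graph is strongly connected.

Fix a realization of the offers and listeners. We claim that for all $0\le s\le t\le2^m/n$ and all $\xi\in\real^n$,
\begin{equation}\label{eq:trap}
|\sigma'\Phi(t,s)\xi-\sigma'\xi|\le6\max_j|\xi_j| .
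\end{equation}
We use induction on $t$, the case $t=0$ being trivial. Suppose that the claim holds at all times $t'<t$. Taking $s=0$ and $\xi=\one$ gives $|\sigma'y(t')|\le6$, so each half has weight at most $n/2+3$. By~\eqref{eq:core}, each core then contains a node of weight at most $1+c$. Hence each core contains a listener in every round before $t$.

Consider a particle that starts at node $j$ at time $s$, and moves from $i$ to $i'$ in round $t'$ with probability $W_{i'i}(t')$. Define $\psi(v_k)=2^{k-m-1}$ on both chains, and $\psi=0$ on both cores. Let the value of the particle be $\psi$ of its position until it first changes halves, and $1$ from then on.

If the particle leaves a chain node, it goes to a uniformly chosen listening out-neighbor. At least one of these lies in its own core. So its value doubles with probability at most $1/2$, and otherwise becomes zero. At a core node, its value increases by at most $2^{-m}$ in one round. The expected value therefore grows by at most $2^{-m}$ per round, and the particle changes halves by time $t$ with probability at most $\psi(j)+t2^{-m}$.

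The $j$th entry of $\sigma'\Phi(t,s)$ is the expectation of $\sigma$ at the position of the particle at time $t$. It differs from $\sigma_j$ by at most $2(\psi(j)+t2^{-m})$. Since $\sum_j\psi(j)\le2$ and $nt2^{-m}\le1$, this proves~\eqref{eq:trap}.

As $2^m/n\ge2^{cn/4}/(8n)$, inequality~\eqref{eq:trap} holds throughout the stated range of $t$. Moreover, $\w_i=y_i\z_i$ and the weights sum to $n$, so
\begin{equation}\label{eq:test}
n\max_i|\z_i(t)|\ge\max\{\one'\w(t),\ \sigma'\w(t)\}.
\end{equation}
In case (i), \eqref{eq:trap} gives $\sigma'\w(t)\ge n-6\ge n/2$, and the claim follows from~\eqref{eq:test}.

In case (ii), $F(z)=n|z|/2$. The subgradients satisfy $|\g_i|\le3/2$, $\one'\g\le n/2$ and $-\sigma'\g\ge n/2$. With $A=\sum_{s=1}^{t-1}\alpha(s)$, equations~\eqref{eq:unroll} and~\eqref{eq:trap} give
\[
\one'\w(t)\ge n-\frac{An}2,\qquad \sigma'\w(t)\ge-6+A\Bigl(\frac n2-9\Bigr).
\]
If $A\le1$, the first bound is at least $n/2$. If $A>1$, the second is at least $n/2-15\ge n/4$, since $n\ge60$. By~\eqref{eq:test}, $\max_i|\z_i(t)|\ge1/4$, and hence $\gap(t)\ge1/8$.
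\end{proof}

\end{document}
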